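# Tailoring capacity: fitting asymptotically one output value per adapted parameter in frozen sigmoid, tanh and softplus networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to adapt a network at prediction time is to freeze its weights and tune one gain and one shift per neuron. Alet et al. showed that, in a generic fully-connected network with one output, this can assign arbitrary values to as many augmentations of a query as there are neurons in one layer. We determine how far this guarantee can be improved. Consider $H$ hidden layers of width $m$, with $q$ outputs and sigmoid, tanh or softplus activations. As $H\to\infty$ and $m/q\to\infty$, the number of distinct inputs on which arbitrary real targets can be fitted exactly, for almost every choice of frozen weights, is $(2-o(1))mH/q$. This is one output value per adapted parameter, and no choice of weights does better. For sigmoid or tanh with one output and $m,H\ge2$, the number lies between $2(m-1)(H-1)+1$ and $(2H-1)m+1$. Over all activations allowed by Alet et al., the leading constant lies between 1 and 2, and both values occur. The results concern the existence of parameters, which may be very large, and not their optimization.

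## 1 Introduction

Adapting a model to each query is most practical when little of the model has to change. In *tailoring*, Alet et al. [1] minimize an unsupervised loss on augmentations $g^{(1)}(x),\dots,g^{(n)}(x)$ of the query $x$. Their algorithm, CNGrad, adapts only conditional normalization (CN) parameters: a gain $\gamma$ and a shift $\beta$ after each hidden neuron. Their Theorem 2 supports this choice. For one output, almost all weights and a mild condition on the augmentations, CN parameters reach the same loss as full fine-tuning if $n$ is at most the width $m$.

This guarantee leaves two questions open:

1. Its proof uses only the last CN layer, while CNGrad adapts $2mH$ parameters in $H$ layers. How much are the other layers worth?
2. The exceptional set of weights in its proof depends on the query. Can one frozen network serve every query?

We give the following answers:

1. For sigmoid, tanh and softplus networks that are deep, and wide relative to their output, almost every CN parameter can be used to fix one more real output value. Smooth models cannot do better.
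2. For these activations, if the width is at least the input dimension, a single generic network achieves this on every list of distinct inputs. The cost is one layer.

**The difficulty.** Memorization proofs usually design the weights so that each neuron has a private task. Here the weights are dense and frozen, so each gain affects every neuron of the next layer. We cannot spend a constant fraction of the layers undoing this mixing, because that would lose the leading constant. Nor can we pair each neuron with a cancelling copy, which is the usual way to pass from a full-rank Jacobian to arbitrary targets.

**Contributions.** Let $N$ be the largest $n$ such that, for any $n$ distinct inputs and almost all weights, CN parameters can produce arbitrary targets. We prove:

1. The bounds in the table below, which determine $N$ asymptotically for sigmoid, tanh and softplus.
2. That the exponential activation, which is also allowed in [1], has asymptotically half this capacity, and that no allowed activation has less.
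3. A version of the first two rows in which the weights are fixed before the inputs, when $m$ is at least the input dimension.

| Activation | Outputs | Lower bound on $N$ | Upper bound on $N$ |
|---|---|---|---|
| sigmoid, tanh | $1$ | $2(m-1)(H-1)+1$ | $(2H-1)m+1$ |
| sigmoid, tanh, softplus | $q$ | $2(H-2)(\lfloor (m-2)/q\rfloor-1)$ | $(2H-1)m/q+1$ |
| any allowed in [1] | $q$ | $\lfloor (m-q-1)(H-2)/q\rfloor$ | $(2H-1)m/q+1$ |
| exponential | $q$ | $\lfloor (m-q-1)(H-2)/q\rfloor$ | $mH/q+1$ |

## 2 Related work

Frankle et al. [2] found that training only normalization parameters gives surprisingly good accuracy. Giannou et al. [3] proved that it lets a random ReLU network reproduce a smaller one, using either a much larger width or skip connections. Related universality results cover convolutional networks [4], bias-only training [5], and residual architectures with frozen blocks and scalar gains [6]. Such constructions can use the right order of trainable parameters. In contrast, we seek the leading constant, for a plain network of constant width. To our knowledge it has not been determined before.

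For fully trainable networks with smooth activations, Madden and Thrampoulidis [7] and Madden [8] bound the capacity for real targets within constant factors. They subtract two copies of a model and rescale, as in [9], which costs a factor of two. We borrow this cancellation but apply it to only $q+1$ neurons per layer. Our upper bound is the standard dimension count that they also use. Fewer parameters than points suffice for discrete labels on separated inputs [10], which is a different problem.

The closest construction is due to Sontag [11], who fits $2k-1$ points with $k$ fully trainable sigmoid neurons in one layer. The idea of fitting two points per neuron against a monotone trend is his. We make it work with frozen slopes and across many layers. Assigning different blocks of points to different layers appears in [12], and carrying a signal through nearly linear neurons appears in [13].

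## 3 The capacity of conditional normalization

We use the architecture of [1], with inputs in $\mathbb R^d$, $H\ge2$ hidden layers of width $m$, and $q<m$ outputs:
$$
z^{(1)}=W^{(1)}x+b^{(1)},\qquad z^{(l+1)}=W^{(l+1)}\big(\gamma^{(l)}\circ\sigma(z^{(l)})+\beta^{(l)}\big)+b^{(l+1)},\qquad f(x)=z^{(H+1)}.
$$
The frozen parameters $w$ are all the $W^{(l)}$ and $b^{(l)}$. The sigmoid is $1/(1+e^{-u})$ and softplus is $\log(1+e^u)$.

**Assumption 1** (as in [1]). The activation $\sigma$ is real analytic, strictly increasing and bounded below.

**Definition 1.** For $X=(x_1,\dots,x_n)$, the *attainable set* is the image of the map $(\gamma,\beta)\mapsto(f(x_k))_{k\le n}\in\mathbb R^{nq}$. We say that $w$ *fits* $X$ if this set is all of $\mathbb R^{nq}$. The *capacity* $N$ is the largest $n$ such that every list of $n$ distinct inputs is fitted by almost every $w$.

If $w$ fits the augmentations, then CN tuning matches full fine-tuning for every loss that depends on the outputs at those points. Fitting is what the proof in [1] establishes for $n\le m$ and $q=1$. We begin with the limit on any improvement. All proofs are in App. B.

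**Theorem 1.** *Under Assumption 1, fix any $w$ and $X$. If $qn>(2H-1)m+q$, the attainable set has measure zero. For $\sigma=\exp$ this holds as soon as $qn>mH+q$. For sigmoid, tanh, softplus and $\exp$, the closure of the attainable set also has measure zero under the respective condition.*

For these four activations, then, almost all targets beyond the threshold cannot even be approached.

### 3.1 Networks with one output

We call $w$ *generic* if it avoids the zeros of finitely many explicit polynomials, listed in App. A, which do not involve the inputs. We say that $w$ *separates* $X$ if some first-layer neuron takes $n$ different values on $X$. For any fixed distinct inputs, almost every $w$ has both properties.

**Theorem 2.** *Let $\sigma$ be sigmoid or tanh, and let $q=1$. If $w$ is generic and separates $X$, then $w$ fits $X$ whenever*
$$n\le 2(m-1)(H-1)+1 .$$

The gap to Theorem 1 is $m+2(H-1)$. For three hidden layers of width 512, the capacity is between 2045 and 2561, where [1] guarantees 512. Width two suffices for any number of augmentations, given enough depth.

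### 3.2 General outputs and activations

Tailoring losses often involve several outputs, such as the coordinates of a physical state. Each input then imposes $q$ constraints.

**Theorem 3.** *Let $\sigma$ be sigmoid, tanh or softplus, and let $H\ge3$ and $m\ge2q+2$. If $w$ is generic and separates $X$, then $w$ fits $X$ whenever*
$$n\le 2(H-2)\big(\lfloor (m-2)/q\rfloor-1\big).$$

**Theorem 4.** *Under Assumption 1, every list of $n$ distinct inputs with $qn\le(m-q-1)(H-2)$ is fitted by almost every $w$.*

**Corollary 1.** *Let $H\to\infty$ and $m/q\to\infty$. Under Assumption 1,*
$$1-o(1)\le \frac{qN}{mH}\le 2 .$$
*The ratio tends to $2$ for sigmoid, tanh and softplus, and to $1$ for $\exp$.*

Finally, the weights can be fixed before the query is known.

**Corollary 2.** *Let $w$ be generic and let $W^{(1)}$ have rank $d$. Then $w$ fits every list of $n$ distinct inputs in each of these cases:*

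- *$\sigma$ is sigmoid or tanh, $q=1$, $H\ge3$ and $n\le2(m-1)(H-2)+1$;*
- *$\sigma$ is sigmoid, tanh or softplus, $H\ge4$, $m\ge2q+2$ and $n\le2(H-3)(\lfloor(m-2)/q\rfloor-1)$.*

With the last CN layer alone, such a guarantee is limited to $n=O(m/d)$, whatever the weights (App. A).

## 4 Carriers: putting the layers of a frozen network to work

Our constructions reserve a few neurons per layer, called *carriers*, to pass on the order of the inputs. The remaining neurons fit targets. This section describes the ideas informally.

**Two points per neuron.** Far in its left tail, a sigmoid or softplus neuron computes a multiple of $e^{s}$. Take a second neuron with a steeper slope $\kappa>1$. The ratio $\sigma(\kappa s+c)/e^s$ vanishes at both ends, so it is a bump. When the inputs are spread far apart, a gain and a shift prescribe the bump at two adjacent inputs, and it is negligible at all the others. Subtracting it from the exponential produces either sign at both inputs. The slope need not be tuned: it only has to exceed that of the exponential.

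**One output.** In each layer, the carrier is the neuron that receives the previous carrier with the smallest weight in absolute value. It supplies the exponential, and the other $m-1$ neurons supply bumps. The dense weights scramble the points already handled, but later bumps are negligible at those points. We keep track only of signs, and a fixed-point theorem turns these into exact fits at the end.

**Several outputs.** We give $q+1$ carriers exactly the same preactivation and let them cancel at the output. Small differences between them form a $q$-dimensional channel, into which every other neuron can write. To first order the layers add up. We then arrange for each layer to dominate the sum on its own block of inputs.

## 5 Discussion

### 5.1 Limitations

The gains in our constructions grow extremely quickly with depth. We make no claim about finite precision, or about what a few steps of CNGrad will find. The leading constant is determined only when both $H$ and $m/q$ grow, and the exact capacity at a fixed size remains open. We do not treat ReLU or convolutional layers, and we do not classify the activations that achieve the constant 2.

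### 5.2 Conclusion

The width condition of [1] can be replaced by a condition on the total number of hidden neurons. For large generic sigmoid, tanh and softplus networks with few outputs, the parameter count is asymptotically the only obstruction to fitting a tailoring objective with gains and shifts. Assumption 1 alone guarantees half of this capacity, and the exponential activation shows that it guarantees no more.

## A Generic weights and the role of each hypothesis

Let $I=\{1,\dots,q+1\}$ and let $\mathbf 1$ be an all-ones column. Subscripts select rows and columns. The weights $w$ are **generic** if:

- **(G1)** For $2\le l\le H+1$, every minor of $[\,W^{(l)}\ \ \mathbf 1\,]$ is nonzero.
- **(G2)** For $2\le l\le H$, the entries in each column of $W^{(l)}$ have distinct absolute values.
- **(G3)** For each $3\le l\le H$, the numbers $\omega_{li}=W^{(l)}_{i,I}(W^{(l)}_{I,I})^{-1}\mathbf 1$ with $i\notin I$ are nonzero and have distinct absolute values.

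After clearing denominators, each condition excludes the zeros of finitely many nonzero polynomials. Any weights therefore become generic, with probability one, after a non-degenerate Gaussian perturbation. The formula in (G3) gives $\omega_{li}=1$ for $i\in I$.

**The rank condition in Corollary 2 is necessary.** If $W^{(1)}x=0$ with $x\ne0$, no CN parameters distinguish $x$ from $-x$. Thus, although Corollary 1 of [1] is worded for all queries at once, the fitting property behind it cannot hold in that form when $m<d$.

**The last layer does not suffice for Corollary 2.** Let $q=1$ and fix all CN layers but the last. Fitting every list of $n$ distinct inputs means that $x\mapsto(1,\sigma(z^{(H)}(x)))\in\mathbb R^{m+1}$ sends any $n$ distinct points to linearly independent vectors. Boltyanskii, Ryshkov and Shashkin proved that a continuous map $\mathbb R^d\to\mathbb R^M$ with this property for $2k$ points needs $M\ge(d+1)k$ (see [14, Theorem 2.8]). Hence $(d+1)\lfloor n/2\rfloor\le m+1$.

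**Beyond Theorem 1, full fine-tuning is strictly better.** Let $q=1$, with sigmoid, tanh or softplus. Two trainable hidden layers of width $m$ fit arbitrary targets on almost every list of $n\le(m-1)\lfloor m/2\rfloor$ inputs [8], and further layers can approximate the identity. Suppose also that $n>(2H-1)m+1$. Then for every $w$ and almost all targets, the infimum of the squared loss is positive under CN tuning and zero under full fine-tuning.

## B Proofs

### B.1 Proof of Theorem 1

Write $c^{(l+1)}=W^{(l+1)}\beta^{(l)}+b^{(l+1)}$, so that
$$z^{(l+1)}=W^{(l+1)}\big(\gamma^{(l)}\circ\sigma(z^{(l)})\big)+c^{(l+1)}.\tag{1}$$
The outputs are a smooth function of $\gamma^{(1)},\dots,\gamma^{(H)}$ and $c^{(2)},\dots,c^{(H+1)}$, which make up $P=(2H-1)m+q$ real numbers. For $\sigma=\exp$ and $2\le l\le H$, the pair $\gamma^{(l)},c^{(l)}$ enters only through $\gamma^{(l)}\circ e^{c^{(l)}}$, so we may take $P=mH+q$. A smooth image of $\mathbb R^P$ in $\mathbb R^{nq}$ has measure zero when $P<nq$.

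The four named activations are definable in the real exponential field, which is o-minimal [15]. In an o-minimal structure, definable maps do not increase dimension and closure preserves it [16, Chapter 4]. A definable subset of $\mathbb R^{nq}$ of dimension less than $nq$ has measure zero. ∎

### B.2 Common reductions and two lemmas

Under (G1), each $W^{(l)}$ with $l\ge2$ has full row rank. We therefore treat the *biases* $c^{(l)}$ in (1) as free parameters. Changing $\gamma^{(H)}$ and $c^{(H+1)}$ shows that the attainable set is closed under scalar multiplication, and under adding one vector to all $n$ outputs. In particular, $w$ fits $X$ if the attainable set contains a neighborhood of zero.

In the first layer, only the separating neuron will have a nonzero gain. Order the inputs so that its activations are $t(1)<\dots<t(n)$. The rest of the network sees only these numbers. By appending larger numbers, we may assume that $n$ equals the bound in Theorem 2 or 3.

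Since $\tanh u=2\,\mathrm{sigmoid}(2u)-1$, a tanh network becomes a sigmoid network after doubling $W^{(1)},b^{(1)}$ and reparametrizing the gains and biases. So tanh needs no separate treatment.

**Lemma 1.** *Let $G:[-1,1]^M\to\mathbb R^M$ be continuous, with $y_kG_k(y)>0$ whenever $|y_k|=1$. Then the image of $G$ contains a neighborhood of zero.*

*Proof.* By compactness, $G-\zeta$ satisfies the same sign conditions for all small $\zeta$. The Poincaré–Miranda theorem [17] states that a continuous map with these sign conditions has a zero. ∎

**Lemma 2.** *Let $\sigma$ be sigmoid or softplus, and let $1\le k<n$. Let $\xi,\xi'$ range over $[1/2,3/2]$, and let $(s,r)$ range over a compact subset of $\mathbb R^n\times\mathbb R^n$ on which*
$$r(j)-r(j')>s(j)-s(j')>0\qquad\text{whenever } j\ge k,\ j'<j .$$
*For each $\tau>0$ there are numbers $a,c$, continuous in $(s,r,\xi,\xi')$, such that $\psi(j)=a\,\sigma(\tau r(j)+c)$ satisfies, uniformly as $\tau\to\infty$,*
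$$e^{-\tau s(j)}\psi(j)\longrightarrow\begin{cases}\xi&j=k,\\ \xi'&j=k+1,\\0&\text{otherwise.}\end{cases}$$
*Moreover, $\psi_0(j)=e^{\tau^2}\sigma(\tau s(j)-\tau^2)$ satisfies $e^{-\tau s(j)}\psi_0(j)\to1$ uniformly for all $j$.*

*Proof.* Both activations satisfy $0<\sigma(u)\le\min(e^u,1+|u|)$, and $\sigma(u)/e^u\to1$ as $u\to-\infty$. This gives the claim about $\psi_0$.

By compactness, the strict inequalities in the hypothesis hold with a margin $\delta>0$. Put
$$\Delta=s(k+1)-s(k),\qquad D=r(k+1)-r(k)-\Delta,$$
so that $\Delta,D\ge\delta$. Define
$$a=\frac{\xi'e^{\tau s(k+1)}}{\sigma(\tau D)},\qquad c=\log\frac{\xi}{a}+\tau\big(s(k)-r(k)\big),\qquad u_j=\tau r(j)+c .$$
Note that $\sigma(\tau D)\ge1/2$. With $\eta=\log(\xi\sigma(\tau D)/\xi')=O(\log\tau)$, we have
$$u_k=-\tau\Delta+\eta,\qquad u_{k+1}=\tau D+\eta,\qquad a\,e^{u_j-\tau s(j)}=\xi\, e^{-\tau[(r(k)-r(j))-(s(k)-s(j))]}.$$
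We now evaluate $e^{-\tau s(j)}\psi(j)$.

- For $j<k$, it is at most $\xi e^{-\tau\delta}$.
- For $j=k$, it equals $\xi\,\sigma(u_k)/e^{u_k}$, which tends to $\xi$.
- For $j=k+1$, it equals $\xi'\sigma(\tau D+\eta)/\sigma(\tau D)$, which tends to $\xi'$.
- For $j>k+1$, it is at most $2\xi'\sigma(u_j)e^{-\tau\delta}=O(\tau e^{-\tau\delta})$. ∎

### B.3 Proof of Theorem 2

**Carriers.** Let $i_1$ be the separating neuron. For $1\le l<H$, let $i_{l+1}$ minimize $|W^{(l+1)}_{i,i_l}|$ over $i$. It is unique by (G2). Let $i_{H+1}=1$.

Since $\sigma(-u)=1-\sigma(u)$, negating a row of $W^{(l)}$ with $2\le l\le H$ does not change the attainable set. We may therefore assume that column $i_l$ of $W^{(l+1)}$ is positive for $l<H$. Below we use only free biases, nonzero entries and (G2), all of which survive these sign changes.

**The invariant.** For $2\le l\le H+1$, put $n_l=1+2(m-1)(l-2)$. Let $Q_l$ be the cube of vectors $y=(y_2,\dots,y_{n_l})$ with entries in $[-1,1]$, so that $Q_2$ is a point. We construct the gains and biases of the layers below $l$ as continuous functions of $y\in Q_l$. Let
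$$s_i(k)=z^{(l)}_i(x_k)-c^{(l)}_i,\qquad s=s_{i_l}.$$
The construction will satisfy, for all $y\in Q_l$:

- **(a)** If $2\le k\le n_l$ and $|y_k|=1$, then $y_k\,(s(k)-s(1))>0$.
- **(b)** If $k>n_l$, $k'<k$ and $i\ne i_l$, then $s_i(k)-s_i(k')>s(k)-s(k')>0$.

For $l=2$, give neuron $i_1$ gain 1. Then $s_i(k)=W^{(2)}_{i,i_1}t(k)$, so (b) holds by the choice of $i_2$. Condition (a) is empty.

**From $l$ to $l+1$.** Multiply $\gamma^{(l-1)}$ by a large number $\tau$, so that the preactivations in layer $l$ become $\tau s_i(k)+c^{(l)}_i$. Split $B=\{n_l+1,\dots,n_{l+1}\}$ into $m-1$ consecutive pairs, and assign one pair to each neuron $i\ne i_l$.

For a neuron $i$ with pair $(k,k+1)$, apply Lemma 2 with
$$r=s_i,\qquad \xi=1-y_k/2,\qquad \xi'=1-y_{k+1}/2.$$
Its hypothesis follows from (b) and the compactness of $Q_l$. We obtain $\psi_i=a_i\sigma(\tau s_i+c^{(l)}_i)$, with $a_i$ and $c_i^{(l)}$ continuous on $Q_{l+1}$. Give the carrier $i_l$ the bias $-\tau^2$.

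Write $W=W^{(l+1)}$ and $o=i_{l+1}$, and set
$$\gamma^{(l)}_{i_l}=e^{\tau^2}/W_{o,i_l},\qquad \gamma^{(l)}_i=-a_i/W_{o,i}\quad(i\ne i_l).$$
Before its bias is added, neuron $h$ of layer $l+1$ receives
$$S_h=\kappa_h\psi_0-\sum_{i\ne i_l}\frac{W_{h,i}}{W_{o,i}}\psi_i,\qquad \kappa_h=\frac{W_{h,i_l}}{W_{o,i_l}} .$$
Here $\kappa_o=1$, and $\kappa_h>1$ for $h\ne o$. By Lemma 2, uniformly on $Q_{l+1}$,
$$
\begin{aligned}
&S_h(k)=e^{\tau s(k)}(\kappa_h+o(1)) &&\text{for } k\notin B,\\
&S_h(k)=O(e^{\tau s(k)}),\quad S_o(k)=e^{\tau s(k)}(y_k/2+o(1)) &&\text{for } k\in B.
\end{aligned}
$$
The inequalities (a) and (b) for layer $l$ hold with uniform margins, by compactness. We verify them for layer $l+1$ in three cases.

1. Let $2\le k\le n_l$. Then $S_o(1)>0$ for large $\tau$. By (a), the ratio $S_o(k)/S_o(1)$ tends to $\infty$ on the face $y_k=1$ and to $0$ on the face $y_k=-1$. So (a) persists.
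2. Let $k\in B$. By (b), $s(k)>s(1)$. Hence $S_o(k)-S_o(1)=e^{\tau s(k)}(y_k/2+o(1))$, which gives (a).
3. Let $k>n_{l+1}$ and $k'<k$. By (b), $s(k)>s(k')$. Hence $S_h(k)-S_h(k')=e^{\tau s(k)}(\kappa_h+o(1))$ for every $h$, which gives (b).

Fixing one sufficiently large $\tau$ completes the step.

**Conclusion.** At $l=H+1$ we have $n_l=n$. By (a), the map $y\mapsto(f(x_k)-f(x_1))_{k=2}^n$ satisfies Lemma 1. So all sufficiently small vectors of differences are attainable. Rescaling and adding a constant gives every target. ∎

### B.4 An additive model

The next lemma underlies Theorems 3 and 4. Fix numbers $\lambda_l>0$ and $\mu_l$ for $3\le l\le H$, and define
$$t_2=t,\qquad s_l=\lambda_lt_{l-1}+\mu_l,\qquad t_l=\sigma(s_l),\qquad \Lambda_l(k)=\prod_{j=l+1}^H\sigma'(s_j(k)).$$
Each $t_l(k)$ is strictly increasing in $k$.

**Lemma 3.** *Suppose that Assumption 1 and (G1) hold, and that $w$ separates $X$. There are vectors $u_{li}\in\mathbb R^q$, for $3\le l\le H$ and $i\le m$, which depend only on $w$ and have two properties.*

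1. *Any $q$ of them with the same $l$ are linearly independent.*
2. *Put $c_{li}=\mu_l$ for $i\in I$. Let the other $c_{li}$, all $a_{li}\in\mathbb R$ and all $v_l\in\mathbb R^q$ be variables, and define*
$$\Phi(k)=\sum_{l=3}^H\Lambda_l(k)\Psi_l(k),\qquad \Psi_l(k)=v_l+\sum_{i=1}^m a_{li}\,\sigma\big(\omega_{li}\lambda_lt_{l-1}(k)+c_{li}\big)u_{li}.$$
*On any compact set of variables, $(\Phi(k))_k$ can be approximated uniformly by network outputs $(f(x_k))_k$, with CN parameters that are continuous in the variables.*

*Proof.* **The second layer.** Give the separating neuron $i_1$ a small gain $\eta$. Give the neurons of layer 2 a common bias $c_0$ with $\sigma'(c_0)\ne0$. Then
$$\frac{\sigma(z^{(2)}_i(x_k))-\sigma(c_0)}{\eta\,\sigma'(c_0)W^{(2)}_{i,i_1}}=t(k)+O(\eta).$$
This normalization can be absorbed into $\gamma^{(2)}$ and $c^{(3)}$. Since $\eta$ can be chosen last, we may argue as if every neuron of layer 2 had activation exactly $t$.

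**A network with zero output.** For $2\le l<H$, let
$$V_l=W^{(l+1)}_{I,\cdot},\qquad \nu_l=(W^{(l+1)}_{I,I})^{-1}\mathbf 1.$$
Let $V_H=W^{(H+1)}$, and let $\nu_H$ span the kernel of $W^{(H+1)}_{\cdot,I}$. By (G1) and Cramer's rule, no $\nu_l$ has a zero entry.

In layers $2,\dots,H$, set the gains outside $I$ to zero. Set $\gamma^{(l)}_I=\lambda_{l+1}\nu_l$ for $2\le l<H$, and $\gamma^{(H)}_I=\nu_H$. Use the biases $c^{(l)}_i=c_{li}$ for $3\le l\le H$, and $c^{(H+1)}=0$. By induction,
$$z^{(l)}_i(x_k)=\omega_{li}\lambda_lt_{l-1}(k)+c_{li}.$$
This equals $s_l(k)$ for all $i\in I$, so the output is zero.

**Perturbations.** Put $M_l=(V_l)_{\cdot,I}\,\mathrm{diag}(\nu_l)$. For $l<H$, this matrix is invertible and fixes $\mathbf 1$. The matrix $M_H$ is onto and has kernel $\mathbb R\mathbf 1$. Hence, for $l<H$, the product $T_l=M_H\cdots M_{l+1}$ is onto and has kernel $\mathbb R\mathbf 1$. Let $T_H$ be the identity, and let $u_{li}$ be column $i$ of $T_lV_l$.

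For $l<H$, any $q$ columns of $V_l$ together with $\mathbf 1$ are independent, by (G1). Any $q$ columns of $V_H$ are also independent. This proves property 1.

A change in a preactivation outside $I$ has no first-order effect, because that neuron has gain zero. Consider a change $\delta$ in $z^{(l+1)}_I(x_k)$, or in the output itself if $l=H$. By the chain rule, its first-order effect on the output is
$$L_l\Lambda_l(k)T_l\delta,\qquad L_l=\textstyle\prod_{j=l+2}^H\lambda_j,$$
where empty products equal 1.

For $3\le l\le H$, add $\varepsilon a_{li}/L_l$ to $\gamma^{(l)}_i$. Also add $\varepsilon T_l^+v_l/L_l$ to $c_I^{(l+1)}$, or to $c^{(H+1)}$ if $l=H$, where $T_l^+$ is a right inverse of $T_l$. The output becomes $\varepsilon\Phi(k)+O(\varepsilon^2)$, uniformly on compact sets. Dividing $\gamma^{(H)}$ and $c^{(H+1)}$ by $\varepsilon$ proves property 2. ∎

### B.5 Proof of Theorem 3

Let $p=\lfloor(m-2)/q\rfloor-1$. Split the inputs, in increasing order, into blocks $B_3,\dots,B_H$ of $p$ consecutive pairs each. We choose the variables of Lemma 3 as continuous functions of $y=(y_k)_{k\le n}$, where $y_k\in[-1,1]^q$.

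**Assigning neurons.** Layer $l$ has $m-q-1\ge1+pq$ neurons outside $I$. Let $i_0$ be the one with the smallest $|\omega_{li}|$. By (G3), every other one has $\kappa_i=|\omega_{li}/\omega_{li_0}|>1$. Assign disjoint groups of $q$ of these other neurons to the pairs in $B_l$.

For a group $J$, write $u_{li_0}=\sum_{i\in J}\alpha_iu_{li}$. By property 1, this is possible and every $\alpha_i$ is nonzero. For $k$ in the pair assigned to $J$, index the coordinates of $y_k$ by $J$, and define an invertible matrix $A_k$ by
$$A_ky_k=\tfrac12\sum_{i\in J}\alpha_i\,y_{k,i}\,u_{li}.$$
All the $A_k$ depend only on $w$.

**One layer.** Suppose $t_{l-1}$ has been fixed, and put $\lambda_l=\tau/|\omega_{li_0}|$. We claim that we can choose $\mu_l$, independent of $y$ and with $s_l\ge0$, and the variables of layer $l$, continuous in $y$, so that uniformly as $\tau\to\infty$,
$$E_l(k):=e^{-\tau t_{l-1}(k)}\Psi_l(k)\longrightarrow\begin{cases}A_ky_k&k\in B_l,\\ u_{li_0}&k\notin B_l.\end{cases}\tag{2}$$

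For a neuron $i$ assigned to $(k,k+1)$, let $\psi_i$ be given by Lemma 2 with
$$s=t_{l-1},\qquad r=\kappa_it_{l-1},\qquad \xi=1-y_{k,i}/2,\qquad \xi'=1-y_{k+1,i}/2 .$$
Summing over the assigned neurons, the function
$$\psi_0u_{li_0}-\sum_i\alpha_i\psi_iu_{li}\tag{3}$$
has the limits required of $\Psi_l$ in (2). If all the $\omega_{li}$ are positive, (3) already has the form of $\Psi_l$. A neuron with $\omega_{li}<0$ supplies $\sigma(-u)$ where (3) needs $\sigma(u)$, and we correct this as follows.

For the sigmoid, $\sigma(u)=1-\sigma(-u)$. We change the sign of the coefficient and absorb the constant into $v_l$. Any $\mu_l$ with $s_l\ge0$ will do.

For softplus, $\sigma(u)=\sigma(-u)+u$. The missing terms add up to $v'+t_{l-1}(k)v''$, where $v',v''\in\mathbb R^q$ are continuous in $y$ and do not depend on $\mu_l$. Choose the coefficients of the first $q$ neurons of $I$, and the vector $v_l$, so that
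$$\sum_{i\le q}a_{li}u_{li}=v''/\lambda_l,\qquad v_l=v'-\mu_lv''/\lambda_l .$$
This supplies the missing terms with error $\sigma(-s_l(k))v''/\lambda_l$. For fixed $\tau$, the error tends to zero uniformly in $y$ as $\mu_l\to\infty$. Take $\mu_l$ so large that $s_l\ge0$ and the error has norm at most $\tau^{-1}\min_ke^{\tau t_{l-1}(k)}$. This proves (2).

It follows that there is a constant $C$, depending only on $w$, such that for all large $\tau$,
$$\|A_k^{-1}E_l(k)\|_\infty\le C\ \text{ for all }k,\qquad \|A_k^{-1}E_l(k)-y_k\|_\infty\le\tfrac14\ \text{ for }k\in B_l.\tag{4}$$

**Combining the layers.** Use $\tau=\tau_l$ in layer $l$, and then multiply its $a_{li}$ and $v_l$ by a constant $K_l>0$. We keep $E_l$ for the quantity before this scaling. Define
$$\pi_l(k)=\prod_{j=3}^l\frac1{\sigma'(s_j(k))},\qquad \rho_l(k)=K_l\,\pi_l(k)\,e^{\tau_lt_{l-1}(k)}.$$
These numbers are positive and independent of $y$. Since $\Lambda_l=\pi_l/\pi_H$,
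$$\pi_H(k)\Phi(k)=\sum_{l=3}^H\rho_l(k)E_l(k).\tag{5}$$

We choose $\tau_l$ and $K_l$ in increasing order of $l$. Both activations satisfy $\sigma'(u')\le2\sigma'(u)$ for $0\le u\le u'$. So for $k<k'$, with the earlier layers fixed,
$$\frac{\rho_l(k)}{\rho_l(k')}\le2\,\frac{\pi_{l-1}(k)}{\pi_{l-1}(k')}\,e^{-\tau_l(t_{l-1}(k')-t_{l-1}(k))}\longrightarrow0\qquad(\tau_l\to\infty).$$
By taking $\tau_l$ large and adjusting $K_l$, we can thus make $\rho_l$ arbitrarily small on the earlier blocks and arbitrarily large on $B_l$, while keeping (4). With $\epsilon=1/(4CH)$, we require for each $3\le j<l$ that
$$\rho_l\le\epsilon\rho_j\ \text{ on }B_j,\qquad \rho_j\le\epsilon\rho_l\ \text{ on }B_l.$$

Once all layers are chosen, every $k\in B_l$ satisfies $\rho_j(k)\le\epsilon\rho_l(k)$ for all $j\ne l$. By (4) and (5),
$$\Big\|\frac{\pi_H(k)}{\rho_l(k)}A_k^{-1}\Phi(k)-y_k\Big\|_\infty\le\frac14+CH\epsilon=\frac12 .$$
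By Lemma 3, the same bound holds with $3/4$ in place of $1/2$ for actual outputs $f(x_k)$, with CN parameters continuous in $y$. Lemma 1 now shows that a fixed invertible linear image of the attainable set contains a neighborhood of zero. So does the attainable set itself. ∎

### B.6 Proof of Theorem 4

Almost every first layer separates $X$, so fix one that does. Take $\lambda_l=1$. The zeros of $\sigma'$ are isolated, so we can choose the $\mu_l$ successively with $\sigma'(s_l(k))\ne0$ for all $l$ and $k$.

For each $l$, the vectors $(\sigma(\omega t_{l-1}(k)+c))_k$ with $\omega,c\in\mathbb R$ span $\mathbb R^n$. The argument is classical [18]. If $\alpha$ is orthogonal to all of them, differentiating $j$ times at $\omega=0$ gives
$$\sigma^{(j)}(c)\sum_k\alpha_k\,t_{l-1}(k)^j=0\qquad\text{for all }c\text{ and all }j\ge0.$$
Assumption 1 excludes polynomials, so no derivative of $\sigma$ vanishes identically. The Vandermonde determinant then gives $\alpha=0$.

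Hence, for each $l$, the vectors
$$\big(\Lambda_l(k)\,\sigma(\omega t_{l-1}(k)+c)\,u\big)_{k\le n},\qquad \omega,c\in\mathbb R,\ u\in\mathbb R^q,\tag{6}$$
span $\mathbb R^{nq}$. Select $qn$ of the $(m-q-1)(H-2)$ neurons $(l,i)$ with $l\ge3$ and $i\notin I$. For each in turn, choose a triple $(\omega,c,u)$ whose vector (6) lies outside the span of the previous ones. This produces a basis. Keep the chosen values of $c$ as the biases $c_{li}$.

Now fix the blocks $W^{(l)}_{I,I}$ and $W^{(H+1)}_{\cdot,I}$, subject to the parts of (G1) that concern them. This fixes the $\nu_l$ and $T_l$ in the proof of Lemma 3. For $i\notin I$:

- $\omega_{li}$ is a surjective linear function of $W^{(l)}_{i,I}$;
- $u_{li}$ is a surjective linear function of column $i$ of $V_l$.

These sets of entries are pairwise disjoint and lie outside the fixed blocks. So the determinant of the $qn$ vectors (6), evaluated at $(\omega_{li},c_{li},u_{li})$, is an analytic function of the remaining weights that is not identically zero. It is therefore nonzero almost everywhere.

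Consider the set of $w$ that satisfy (G1), separate $X$, and give a nonzero determinant for some $\mu$ and $c$. This set is open, and by Fubini's theorem it has full measure. For $w$ in it, set all $v_l$ and all unselected $a_{li}$ to zero. Then $\Phi$ is an invertible linear function of the selected $a_{li}$, so we can arrange $\Phi=y$ continuously for $y\in[-1,1]^{nq}$. Lemmas 3 and 1 show that $w$ fits $X$. ∎

### B.7 Proofs of Corollaries 1 and 2

**Corollary 1.** Theorem 1 gives $qN\le(2H-1)m+q\le2mH$, and $qN\le mH+q$ for $\exp$. Theorem 4 gives $qN\ge(m-q-1)(H-2)-q$. For sigmoid, tanh and softplus, Theorem 3 gives $qN\ge2(H-2)(m-2q-1)$. Divide each bound by $mH$. ∎

**Corollary 2.** Since $W^{(1)}$ and $\sigma$ are injective, the vectors $\sigma(z^{(1)}(x_k))$ are distinct. The first row of $W^{(2)}$ has no zero entry. So for $\gamma^{(1)}$ outside finitely many hyperplanes, the first neuron of layer 2 takes $n$ different values. Fix such a $\gamma^{(1)}$. Layers $2,\dots,H$ and the output layer then form a network with $H-1$ hidden layers, whose weights are generic and separate its inputs. Apply Theorem 2 or Theorem 3 to that network. ∎
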